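# The cost of coordination in the joint replenishment problem with many items

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the optimal cost of the joint replenishment problem with constant order intervals lies above its convex relaxation when the number of items $n$ is large. The items are independent and identically distributed, with bounded data and a bounded density of the economic order interval. The major ordering cost $S\geqslant1$ is such that $N=n/S\to\infty$. In the standard basic-cycle model the gap is asymptotic to an explicit multiple of $SN^{1/3}$. When empty replenishments are not charged, the gap is

$$SN^{1/3}(\log N)^{-2/3}\exp\Big(\big(\tfrac43+o(1)\big)\sqrt{\log\log N}\Big),$$

and a randomised procedure with $O(n\log n)$ operations attains this in expectation. The main step is an extremal theorem for the correction factor: if at most $m$ different cycle times lie within a factor two, the largest possible mean number of them served per order is $\log m\cdot\exp(-(2+o(1))\sqrt{\log\log m})$. For policies with varying intervals we prove a lower bound $SN^{0.2298}$ on the gap, which becomes $SN^{1/3-o(1)}$ if the arithmetic Kakeya conjecture holds.

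*Keywords:* Inventory; Joint replenishment; Correction factor; Sets of multiples; Asymptotic analysis

## 1. Introduction

A firm that buys many items from one supplier pays a major ordering cost for each delivery and a minor ordering cost for each item in it. Without the major cost, every item would follow its own economic order interval. With it, items must be moved away from these intervals so that their orders coincide. We call the resulting increase in total cost the *cost of coordination*.

In the standard model (see Goyal [5]), every cycle time is a multiple of a basic cycle and the major cost is charged in each basic cycle. Dagpunar [1] introduced a correction factor that removes the charge when nothing is ordered, and Goyal [6] argued against it. Wildeman, Frenk and Dekker [17] solved the uncorrected model by Lipschitz optimisation and showed that one convex relaxation bounds both models from below. On random instances with up to 30 items they found an average gap of 0.6%, and they proposed this gap as a quality certificate for the corrected model. They did not determine how it grows with the number of items, or how much of it the correction factor can recover.

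Later work on the corrected model has been mainly algorithmic. Porras and Dekker [12] gave a solution method, and Tuisov and Yedidsion [16] proved strong NP-hardness. Segev obtained approximation schemes for constant intervals [14] and for arbitrary policies [15], improving on the 2% guarantee of power-of-two policies [9,13]. However, any fixed relative error is of order $n$, and for a large assortment this exceeds the entire cost of coordination.

Here we determine that cost for large random assortments, both with and without the correction factor. The difficulty is that the correction factor is the density of a set of multiples, and the optimisation may choose this set. Erdős [2] showed that the multiples of all integers in $[m,2m)$ have density tending to zero, and Ford [3] found its exact order, which is $(\log m)^{-0.086\ldots+o(1)}$. We show that well-chosen subsets share their multiples far more efficiently, and we prove a matching bound for all sets. The construction also improves an upper bound of Gilboa and Pinchasi [4] on unions of arithmetic progressions.

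Section 2 contains the models and the main theorem, and Section 3 treats the uncorrected model. In Section 4 we solve the extremal problem for the correction factor, which we apply in Section 5. Section 6 deals with varying order intervals and Section 7 concludes.

## 2. Problem formulation

Demand rates are constant, deliveries are immediate, no shortages may occur, and the criterion is long-run average cost. We write:

- $S$ for the major ordering cost and $n$ for the number of items;
- $s_i$ for the minor ordering cost of item $i$;
- $H_i=h_iD_i/2$, where $h_i$ is its holding cost rate and $D_i$ its demand rate;
- $x_i=\sqrt{s_i/H_i}$ for its economic order interval.

If item $i$ is ordered every $t$ time units, its own average cost is

$$\Phi_i(t)=\frac{s_i}{t}+H_it=2H_ix_i+\frac{H_i(t-x_i)^2}{t}.\tag{1}$$

Thus $v_0=\sum_i2H_ix_i$ is the optimal cost when $S=0$.

For a finite set $K$ of positive integers, let $\Delta(K)$ be the density of the integers divisible by some element of $K$. This is the correction factor. As in [17], the models without and with correction are

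$$(P)\quad\inf\Big\{\frac ST+\sum_i\Phi_i(k_iT):\ k_i\in\mathbb N,\ T>0\Big\},$$

$$(P_c)\quad\inf\Big\{\frac{S\,\Delta(\{k_1,\dots,k_n\})}T+\sum_i\Phi_i(k_iT):\ k_i\in\mathbb N,\ T>0\Big\}.$$

The relaxation $(R)$ is $(P)$ with real $k_i\geqslant1$. Problem $(P_*)$ minimises the upper limit of the average cost over all policies. Optimal values are denoted by $v(\cdot)$.

The value $v(P_c)$ is also the infimum over all policies with constant intervals, with arbitrary real cycle times and starting times. To see this, group the items whose order moments lie on a common grid. Items in different groups share at most one order moment. Within a group a common starting time is best, by Rogers' theorem [8, Chapter V]: a union of residue classes with given moduli has least density when all residues are zero. An arbitrarily small rescaling of each group then makes all cycle times commensurable, and aligning the groups can only merge orders.

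We make three assumptions.

1. There are positive constants such that $H_-\leqslant H_i\leqslant H_+$ and $a\leqslant x_i\leqslant b$.
2. The pairs $(H_i,x_i)$ are independent and identically distributed, and $x_i$ has a bounded density.
3. $S=S(n)\geqslant1$ and $N:=n/S\to\infty$.

They hold for the test distribution of [17] with $S$ fixed. Put $w=\mathbb E[H_1/x_1]$. The letters $c$ and $C$ denote positive constants, independent of $n$, that may change from line to line. Taking $T=a$ and $k_i=x_i/a$ in $(R)$ gives the last inequality in

$$v_0\leqslant v(P_*)\leqslant v(P_c)\leqslant v(P),\qquad v_0\leqslant v(R)\leqslant v_0+S/a.\tag{2}$$

One more constant is needed. Let $\alpha$ be the infimum of all $\beta$ for which there are $\nu$ and $C$ such that, for every finite $Y\subset\mathbb Z$, the $\nu$-term arithmetic progressions in $Y$ have at most $C|Y|^\beta$ different differences. Katz and Tao [10] proved $\alpha\leqslant1.67513\ldots$, and the arithmetic Kakeya conjecture states that $\alpha=1$. See Green and Ruzsa [7] for this formulation.

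**Theorem 1.** *Under Assumptions 1–3, almost surely as $n\to\infty$:*

(i) $v(P)-v(R)=(1+o(1))\,(9w/16)^{1/3}\,SN^{1/3}$;

(ii) $v(P_c)-v(R)=SN^{1/3}(\log N)^{-2/3}\exp\big((\frac43+o(1))\sqrt{\log\log N}\big)$;

(iii) $v(P_*)-v(R)\geqslant SN^{1/(1+2\alpha)-o(1)}$, *where* $1/(1+2\alpha)>0.2298$.

By (2), parts (i) and (ii) also give the excess of the standard model over the best of all policies:

$$v(P)-v(P_*)=(1+o(1))\,(9w/16)^{1/3}\,SN^{1/3}.$$

Again by (2), it suffices to prove the theorem with $v_0$ in place of $v(R)$.

## 3. Analysis of problem $(P)$

For cycle times $t_1,\dots,t_n$ define the mean excess

$$\mathcal E=\frac1n\sum_i\frac{H_i(t_i-x_i)^2}{t_i}.$$

By (1), the objectives of $(P)$ and $(P_c)$ are respectively

$$v_0+S\,(1/T+N\mathcal E)\qquad\text{and}\qquad v_0+S\,(\Delta/T+N\mathcal E).\tag{3}$$

Our first lemma says that a small excess requires many different cycle times.

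**Lemma 1.** *There are constants $C_0\geqslant1$ and $c>0$ such that almost surely, for all large $n$:*

(a) *every interval of length $\delta\geqslant N^{-2/5}$ contains at most $C_0\delta n$ of the $x_i$;*

(b) *if the $t_i$ take $m$ different values in $[a/2,2b]$ and $2C_0(m+1)\leqslant N^{2/5}$, then $\mathcal E\geqslant c/(m+1)^2$.*

**Proof.** By the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma, the empirical distribution function of the $x_i$ is eventually within $n^{-2/5}\leqslant N^{-2/5}$ of the true one. Since the density is bounded, (a) follows.

For (b), put $\delta=1/(2C_0(m+1))$. The intervals of length $\delta$ centred at the $m$ values contain at most $n/2$ of the $x_i$. For any other item, $(t_i-x_i)^2/t_i$ is at least $\delta^2/(8b)$ if $t_i\in[a/2,2b]$, and at least $a/2$ otherwise. □

In particular, power-of-two policies have $m=O(1)$ and exceed $v_0$ by an amount of order $n$.

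**Proof of Theorem 1(i).** Let $\mathcal E(T)$ be the least mean excess for basic cycle $T$, and let $\|\cdot\|$ denote the distance to the nearest integer. By convexity, the best multiple of $T$ for item $i$ is one of the two adjacent to $x_i$. Hence, as $T\to0$,

$$\mathcal E(T)=(1+O(T))\,T^2f_n(1/T),\qquad f_n(u)=\frac1n\sum_i\frac{H_i}{x_i}\|ux_i\|^2 .$$

The summands are bounded and have Lipschitz constant at most $H_+$ in $u$. Hoeffding's inequality on a grid of mesh $1/n$, with the Borel–Cantelli lemma, gives $\sup_{0\leqslant u\leqslant n}|f_n(u)-\mathbb Ef_n(u)|\to0$ almost surely. The periodic function $\|\cdot\|^2$ has mean $1/12$ and $x_1$ has a density, so $\mathbb Ef_n(u)\to w/12$ as $u\to\infty$ by the Riemann–Lebesgue lemma.

Thus $\mathcal E(T)=(1+o(1))wT^2/12$ uniformly for $N^{-2/5}\leqslant T\leqslant N^{-1/4}$. The function $1/T+NwT^2/12$ has minimum $(9wN/16)^{1/3}$, attained at

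$$T=\big(6/(wN)\big)^{1/3}.\tag{4}$$

Values of $T$ outside the range are worse. For $T<N^{-2/5}$ we have $1/T>N^{2/5}$. For $T>N^{-1/4}$, Lemma 1(b) with $m\leqslant2bN^{1/4}$ gives $N\mathcal E\geqslant cN^{1/2}$. The result follows from (3). □

## 4. Analysis of the correction factor

Call a nonempty finite set $K\subset\mathbb N$ *narrow* if $\max K<2\min K$, and write $\mu(K)=\sum_{k\in K}1/k$. The ratio $\mu(K)/\Delta(K)$ is the mean number of elements of $K$ served by a nonempty replenishment. Define

$$\sigma(m)=\sup\{\mu(K)/\Delta(K):\ K\text{ narrow},\ |K|\leqslant m\}.$$

The elements of $K$ may be arbitrarily large.

**Theorem 2.** *As $m\to\infty$,*

$$\sigma(m)=\log m\cdot\exp\big(-(2+o(1))\sqrt{\log\log m}\big).$$

*A ratio of this size is attained by a narrow subset of $[1,m]$.*

Throughout this section $m$ is large, and

$$L=\log m,\qquad\ell=\log L,\qquad J=\lceil\ell^{2/3}\rceil .$$

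Given $y$, we say that a prime $p\leqslant y$ has *level* $j$ if $e^{-j}\log y<\log p\leqslant e^{1-j}\log y$. We use Mertens' estimates

$$\sum_{p\leqslant u}\frac1p=\log\log u+\text{const}+O\Big(\frac1{\log u}\Big),\qquad\prod_{p\leqslant u}\Big(1-\frac1p\Big)\geqslant\frac c{\log u}.$$

If $\log y\geqslant L/\ell^2$, the first of these gives

$$\sum_{p\text{ of level }j}\frac1p=1+o(1)\qquad\text{uniformly for }1\leqslant j\leqslant J.\tag{5}$$

### 4.1. Sets with a small correction factor

We choose integers with unusually many prime factors, counted with their levels as weights. Their multiples are then divided into those with many and those with few additional prime factors, a division that goes back to Erdős [2].

**Lemma 2.** *There is a narrow set $K\subset[1,m]$ with $\Delta(K)\leqslant\mu(K)\exp(-\ell+(2+o(1))\sqrt\ell)$.*

**Proof.** Take $y=\exp(L/\ell^2)$, and let $\mathcal P$ be the set of primes in $(L,y]$. Then

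$$\Lambda:=\sum_{p\in\mathcal P}1/p=\ell-3\log\ell+o(1).$$

For $p\in\mathcal P$ let $\lambda(p)$ be the smaller of $J$ and the level of $p$, and put $z_p=e^{\lambda(p)}$. Thus $z_p\leqslant e^J$ and $z_p\log p\leqslant e\log y$. For an integer $t$, let $\lambda(t)$ be the sum of $\lambda(p)$ over the primes $p\in\mathcal P$ dividing $t$.

Form a random squarefree integer $k$ by including each $p\in\mathcal P$ independently with probability $z_p/(p+z_p)$. An outcome $k$ has probability $e^{\lambda(k)}/(kZ)$, where $Z=\prod_{\mathcal P}(1+z_p/p)$. Moreover,

$$\mathbb E\log k\leqslant e\Lambda\log y\leqslant eL/\ell,\qquad\mathbb E\lambda(k)\leqslant Je^J\ell .$$

By Markov's inequality, with probability at least $1/2$ both $k\leqslant m$ and $\lambda(k)\leqslant4Je^J\ell$ hold. Classify these outcomes by the integers $\lambda(k)$ and $\lfloor\log_2k\rfloor$. There are at most $B=10Je^J\ell L$ classes, and $\log B=(1+o(1))\ell$.

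Let $K$ be the most probable class, and let $\lambda_0$ be the value of $\lambda$ on it. Then $K$ is narrow and

$$Z\leqslant2Be^{\lambda_0}\mu(K).\tag{6}$$

Now let $t$ be uniformly distributed modulo $\prod_{\mathcal P}p$, so that the events $p\mid t$ are independent with probabilities $1/p$. We have

$$\Delta(K)\leqslant\Pr\{\lambda(t)>\lambda_0+\log B\}+\sum_{k\in K}\Pr\{k\mid t,\ \lambda(t)-\lambda(k)\leqslant\log B\}.\tag{7}$$

By Markov's inequality for $e^{\lambda(t)}$, the first term is at most

$$\frac1{Be^{\lambda_0}}\prod_{\mathcal P}\Big(1+\frac{z_p-1}p\Big)=\frac Z{Be^{\lambda_0}}\prod_{\mathcal P}\Big(1-\frac1{p+z_p}\Big)\leqslant3\mu(K)e^{-\Lambda}.$$

Here we used (6) and $\sum_{\mathcal P}z_p/p^2=O(e^J/L)=o(1)$.

For the other terms put $\varepsilon=\ell^{-1/2}$. Condition on $k\mid t$ and apply Markov's inequality to $e^{-\varepsilon(\lambda(t)-\lambda(k))}$. The term for $k$ is then at most

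$$\frac{B^\varepsilon}k\prod_{p\in\mathcal P,\ p\nmid k}\Big(1-\frac{1-e^{-\varepsilon\lambda(p)}}p\Big)\leqslant\frac1k\exp\Big(\varepsilon\log B-\Lambda+\sum_{p\mid k}\frac1p+\sum_{p\in\mathcal P}\frac{e^{-\varepsilon\lambda(p)}}p\Big).$$

Since $k$ has at most $L/\ell$ prime factors, all exceeding $L$, the sum over $p\mid k$ is at most $1$. By (5), the last sum is at most

$$(1+o(1))\sum_{j\geqslant1}e^{-\varepsilon j}+\ell e^{-\varepsilon J}\leqslant(1+o(1))\sqrt\ell .$$

Also $\varepsilon\log B=(1+o(1))\sqrt\ell$. Substitution in (7) proves the lemma. □

### 4.2. A lower bound on the correction factor

Let $K$ now be any narrow set with $|K|\leqslant m$. All estimates below are uniform in $K$.

In this subsection we take $y=m$, let $\mathcal P$ be the set of primes of levels $1,\dots,J$, and let $\lambda(d)$ be the sum of the levels of the prime factors of $d$. Every $p\in\mathcal P$ satisfies $\log p>Le^{-J}\geqslant\sqrt L$. Put

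$$r=\lfloor\sqrt\ell\rfloor,\qquad\gamma=\lfloor\ell-\ell^{3/4}\rfloor .$$

Let $\mathcal D$ be the set of products $d$ of at most $r$ distinct primes of $\mathcal P$ with $\lambda(d)\leqslant\gamma$. It contains $1$ and is closed under taking divisors. A short calculation, given in the appendix, shows that

$$\exp\big((2-o(1))\sqrt\ell\big)\leqslant\mu(\mathcal D)\leqslant e^{2J}.\tag{8}$$

We first relate $\Delta(K)$ to the set $K\mathcal D=\{kd:\ k\in K,\ d\in\mathcal D\}$. The use of disjoint sets of multiples is again borrowed from [2].

**Lemma 3.** $\Delta(K)\geqslant c\,\mu(K\mathcal D)/L$.

**Proof.** For each pair $k,k'\in K$ whose reduced ratio involves a prime outside $\mathcal P$, select one such prime. Let $Q$ consist of $\mathcal P$ and the selected primes. Since $|Q|\leqslant2m^2$, comparison with the smallest $|Q|$ primes gives $V:=\prod_Q(1-1/q)\geqslant c/L$.

For $t\in K\mathcal D$ consider the integers $tu$, where $u$ has no prime factor in $Q$. They have density $V/t$ and are multiples of an element of $K$. It remains to show that these sets are disjoint.

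Suppose $tu=t'u'$ with $t=kd$ and $t'=k'd'$. Then $t/t'$ involves no prime of $Q$, so $k/k'$ involves no prime of $Q\setminus\mathcal P$. By the choice of $Q$, the ratio $k/k'$ involves only primes of $\mathcal P$. The same then holds for $t/t'$, and so $t=t'$. □

We will show that, after discarding a negligible part of $K\times\mathcal D$, the products $kd$ are all different. Write $\operatorname{ord}_pk$ for the exponent of $p$ in $k$. For $k\in K$ and $p\in\mathcal P$ define

$$K_p(k)=\{k'\in K:\ \operatorname{ord}_qk'=\operatorname{ord}_qk\text{ for all }q\in\mathcal P\text{ with }q<p\}.$$

**Definition 1.** The prime $p$ is *regular for* $k$ if at most a fraction $p^{-1/2}$ of the elements $k'$ of $K_p(k)$ have $\operatorname{ord}_pk'\neq\operatorname{ord}_pk$. A pair $(k,d)\in K\times\mathcal D$ is *regular* if every prime factor of $d$ is regular for $k$.

For a positive integer $t$, let $\mathcal L(t)$ be the set of $d\in\mathcal D$ for which some regular pair $(k,d)$ satisfies $\operatorname{ord}_q(kd)=\operatorname{ord}_qt$ for all $q\in\mathcal P$ up to and including the largest prime factor of $d$. In particular $1\in\mathcal L(t)$. The next lemma is a variant of the halving argument of learning theory (see [11]).

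**Lemma 4.** *For every $t$ we have $|\mathcal L(t)|\leqslant2(3J)^re^\gamma$.*

**Proof.** Scan the primes of $\mathcal P$ in increasing order while maintaining a current set, initially $K$. At a prime $p$ there are two moves:

- to *take* $p$ is to keep the elements whose exponent of $p$ is $\operatorname{ord}_pt-1$;
- to *pass* $p$ is to keep those whose exponent is $\operatorname{ord}_pt$.

Call $p$ a *fork* if taking it would discard at most a fraction $p^{-1/2}$ of the current set.

Let $d\in\mathcal L(t)$, with corresponding element $k$. Run the scan up to the largest prime factor of $d$, taking exactly the primes that divide $d$. By induction, the current set on arrival at $p$ is $K_p(k)$, and $k$ is never discarded. By regularity, every prime taken is a fork.

Passing a fork $p$ multiplies the size of the current set by at most $p^{-1/2}$. This size starts at no more than $e^L$ and remains at least $1$. The forks passed therefore satisfy $\sum\frac12\log p\leqslant L$, so at most $2e^j$ of them have level $j$.

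For each prime factor of $d$, in increasing order, record its level $j$ and the number of forks of level $j$ passed before it. Whether a prime is a fork depends only on $K$, $t$ and the earlier moves. Hence the scan can be replayed from the record, and the record determines $d$.

For given levels $j_1,\dots,j_s$ with sum at most $\gamma$, there are at most $\prod_i(2e^{j_i}+1)\leqslant3^se^\gamma$ records. Summing over at most $J^s$ sequences of levels and over $0\leqslant s\leqslant r$ gives the bound. □

These lists have far fewer than $L$ elements. Together with narrowness, this makes equal products rare.

**Lemma 5.** $\mu(K\mathcal D)\geqslant(\mu(\mathcal D)-o(1))\,\mu(K)$.

**Proof.** If two different regular pairs satisfy $kd=k'd'$, then $d\neq d'$. Let $p$ be the largest prime dividing exactly one of $d$ and $d'$, and call the pair whose second component it divides *redundant*. Regular pairs that are not redundant have different products. It therefore suffices to show, for each fixed $k$, that $\sum1/d=o(1)$, where the sum is over those $d$ for which $(k,d)$ is irregular or redundant.

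*Irregular pairs.* Restrict $K$ successively, for increasing $p\in\mathcal P$, to the elements having the same exponent of $p$ as $k$. At a prime that is not regular for $k$, the size is multiplied by less than $1-p^{-1/2}$. Since $k$ survives, these primes satisfy $\sum p^{-1/2}\leqslant L$, and so $\sum1/p\leqslant Le^{-\sqrt L/2}$. By (8), the irregular pairs contribute at most $e^{2J}Le^{-\sqrt L/2}=o(1)$.

*Redundant pairs.* Let $(k,d)$ be redundant because of $(k',d')$ and $p$. Write

$$d=d_1pd_2,\qquad d'=d_1'd_2,$$

where the prime factors of $d_1$ and $d_1'$ are below $p$ and those of $d_2$ are above $p$. Then $kd_1p=k'd_1'$. The pair $(k',d_1')$ is regular, and $k'd_1'$ and $kd_1$ have equal exponents at all primes below $p$. Hence $d_1'\in\mathcal L(kd_1)$, and this list does not depend on $p$.

Since $K$ is narrow, $p=(k'/k)(d_1'/d_1)$ lies in $(u/2,2u)$, where $u=d_1'/d_1$. By Mertens' estimate, the primes of $\mathcal P$ in any such interval satisfy $\sum1/p\leqslant Ce^J/L$. Summing over $d_1$, $d_2$, $d_1'$ and $p$, and using (8) and Lemma 4, we find that the redundant pairs contribute at most

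$$\mu(\mathcal D)^2\cdot2(3J)^re^\gamma\cdot\frac{Ce^J}L\leqslant\exp\big(-\ell^{3/4}+O(\ell^{2/3})\big)=o(1).\qquad\square$$

**Proof of Theorem 2.** Lemmas 3 and 5 and (8) give $\Delta(K)\geqslant\mu(K)\exp(-\ell+(2-o(1))\sqrt\ell)$ for every narrow $K$ with $|K|\leqslant m$. Lemma 2 supplies a matching set. □

### 4.3. Unions of arithmetic progressions

Gilboa and Pinchasi [4] studied the least size $u_n(n)$ of a union of $n$ arithmetic progressions of length $n$ with different differences. Their upper bound, taken from the multiplication table, is $n^2(\log n)^{-0.086\ldots+o(1)}$.

**Corollary 1.** $u_n(n)\leqslant n^2(\log n)^{-1}\exp\big((2+o(1))\sqrt{\log\log n}\big)$.

**Proof.** Take $K$ from Lemma 2 with $m=n$, and put $\kappa=\min K$ and $\rho=\mu(K)/\Delta(K)$. By averaging, some block of $2\kappa n$ consecutive integers contains at most $2\kappa n\Delta(K)\leqslant2n|K|/\rho$ multiples of elements of $K$. It contains $n$ consecutive multiples of every $k\in K$. Dilate this configuration by $\lceil n/|K|\rceil$ different powers of two. This gives at least $n$ different differences and at most $4n^2/\rho$ points. □

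## 5. Solving problem $(P_c)$

We now prove Theorem 1(ii). By Theorem 2, its right-hand side has the same form as $SN^{1/3}\sigma(N)^{-2/3}$.

### 5.1. A lower bound on $v(P_c)$

**Lemma 6.** *Almost surely, $v(P_c)-v_0\geqslant cSN^{1/3}\sigma(N)^{-2/3}$ for all large $n$.*

**Proof.** Consider a feasible solution whose cycle times $k_iT$ take $m$ different values in $[a/2,2b]$. This interval is covered by a bounded number of intervals $[u,2u)$. If $m\geqslant1$, we can therefore select from the corresponding $k_i$ a narrow set $K$ with $c\min\{m,N\}\leqslant|K|\leqslant N$. Then

$$\frac\Delta T\geqslant\frac{\Delta(K)}T\geqslant\frac1{\sigma(N)}\sum_{k\in K}\frac1{kT}\geqslant\frac{c\min\{m,N\}}{\sigma(N)}.$$

If $2C_0(m+1)>N^{2/5}$, this already exceeds the required bound, since $\sigma(N)\leqslant\log N$ for large $N$. Otherwise Lemma 1(b) gives

$$\frac\Delta T+N\mathcal E\geqslant c\Big(\frac m{\sigma(N)}+\frac N{(m+1)^2}\Big).$$

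The first term suffices if $m+1\geqslant(N\sigma(N))^{1/3}$, and the second suffices otherwise. Now apply (3). □

### 5.2. A solution procedure for $(P_c)$

A single set from Lemma 2 need not offer a cycle time close to every $x_i$. We therefore use several randomly rescaled copies.

1. Put $M=N^{1/4}$ and construct the set $K\subset[1,M]$ of Lemma 2. Let $\kappa=\min K$. Let $\rho\geqslant1$ be the lower bound on $\mu(K)/\Delta(K)$ given by the explicit estimates for (7), so that $\rho=\log N\cdot\exp(-(2+o(1))\sqrt{\log\log N})$.
2. Put $g=\lceil(N\rho)^{1/3}/|K|\rceil$. Draw $\theta_1,\dots,\theta_g$ independently, with $\log\theta_j$ uniform on $[\log(a/4),\log b]$.
3. Let group $j$ consist of the cycle times $\theta_jk/\kappa$, $k\in K$.
4. Give each item the cheapest cycle time occurring in any group, and start all items at time zero.

Step 1 only requires factorising the integers up to $M$, and step 4 can be done by sorting and binary search. The procedure thus takes $O(n\log n)$ operations on real numbers.

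**Lemma 7.** *For large $N$ and all data satisfying Assumption 1, the expected cost of this policy is at most $v_0+CSN^{1/3}\rho^{-2/3}$. The same bound holds for $v(P_c)$.*

**Proof.** Since $|K|\leqslant N^{1/4}$, we have $(N\rho)^{1/3}\leqslant g|K|\leqslant2(N\rho)^{1/3}$. Group $j$ generates at most $\kappa\Delta(K)/\theta_j\leqslant4|K|/(a\rho)$ orders per unit of time. The sum of these rates is at most $CN^{1/3}\rho^{-2/3}$.

Fix $x\in[a,b]$, and let $U$ be the least value of $|\log(t/x)|$ over the available cycle times $t$. For $0<u\leqslant1/(2M)$, consider the intervals

$$[\log(x\kappa/k)-u,\ \log(x\kappa/k)],\qquad k\in K.$$

They lie in $[\log(a/4),\log b]$. They are disjoint, because the logarithms of different integers in $[1,M]$ differ by at least $1/M$. If some $\log\theta_j$ falls in one of them, then $U\leqslant u$. Hence $\Pr\{U>u\}\leqslant e^{-cg|K|u}$. As $U$ is bounded,

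$$\mathbb EU^2\leqslant\int_0^\infty2ue^{-cg|K|u}\,du+Ce^{-cg|K|/(2M)}\leqslant C(N\rho)^{-2/3},$$

where we used $g|K|/M\geqslant N^{1/12}$.

All available cycle times lie in $[a/4,2b]$, so an item with $x_i=x$ has excess at most $CU^2$. The expectation of $N\mathcal E$ is therefore at most $CN^{1/3}\rho^{-2/3}$, which proves the first claim.

For the second, fix an outcome in which $\mathcal E$ is at most its expectation, and approximate the $\theta_j$ by rationals. All cycle times are then multiples of a common $T$, and $\Delta/T$ is at most the sum of the group rates. □

Lemmas 6 and 7 together prove Theorem 1(ii).

## 6. Policies with varying order intervals

A cheap policy must order most items at nearly constant intervals for a while. Its order moments then contain approximate progressions with many differences. These can be rounded to integer progressions, as is standard in work on the Kakeya problem (see [7]).

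**Proof of Theorem 1(iii).** Fix $\beta\in(\alpha,2)$ and a corresponding length $\nu$. Suppose that a policy has average cost below $v_0+SG$, where $G\leqslant N^{1/3}$. It suffices to show that $G\geqslant cN^{1/(1+2\beta)}$.

The orders of item $i$ cut a horizon $[0,\Theta]$ into *pieces*. As there are no shortages, a piece of length $\tau$ has holding cost at least $H_i\tau^2$. All pieces except possibly the first begin with an order. Let $A$ be the set of order moments in $[0,\Theta)$. By (1), the total cost over the horizon is at least

$$\Theta v_0-\sum_is_i+S|A|+\sum_i\sum_{\text{pieces of }i}H_i(\tau-x_i)^2 .$$

Put $W=2b(\nu+1)$. For a sufficiently large multiple $\Theta$ of $W$ we obtain

$$|A|+\frac Nn\sum_i\sum_{\text{pieces of }i}H_i(\tau-x_i)^2\leqslant G\Theta.\tag{9}$$

Divide the horizon into windows of length $W$. Charge a window $1$ for each order moment in it, and $(N/n)H_i\min\{(\tau-x_i)^2,b^2\}$ for each piece that meets its interior. A piece with $\tau\leqslant2b$ meets at most two windows. A longer piece meets at most $3\tau/(2b)$ windows, and $3\tau b/2\leqslant3(\tau-x_i)^2$. By (9) the total charge is at most $3G\Theta$, so some window $I$ has charge at most $3WG$.

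Set

$$\delta=\max\big\{(6WG/(H_-N))^{1/2},\ N^{-2/5}\big\},$$

which tends to zero. For at least $n/2$ items, every piece meeting the interior of $I$ has $|\tau-x_i|\leqslant\delta$. Such an item has $\nu$ consecutive order moments $t_0<\dots<t_{\nu-1}$ in $I$, and

$$\big|\lfloor t_0/\delta\rfloor+j\lfloor x_i/\delta\rfloor-t_j/\delta\big|\leqslant2\nu,\qquad0\leqslant j<\nu .$$

Let $Y$ be the set of integers within $2\nu$ of some $t/\delta$ with $t\in A\cap I$. Then $|Y|\leqslant CG$. For each of these items, $Y$ contains a $\nu$-term progression with difference $\lfloor x_i/\delta\rfloor$. By Lemma 1(a), at least $1/(2C_0\delta)$ different differences occur. Hence $1/\delta\leqslant CG^\beta$.

Depending on which term defines $\delta$, this gives $G\geqslant cN^{1/(1+2\beta)}$ or $G\geqslant cN^{2/(5\beta)}$. The second bound implies the first because $\beta<2$. □

## 7. Conclusions

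Under Assumptions 1–3, the cost of coordination in the standard model is of order $S^{2/3}n^{1/3}$, and the closed formula (4) attains it asymptotically. The gap used as a certificate in [17] is then almost entirely due to that model and not to the relaxation.

The best policies with constant intervals reduce this cost by a factor $(\log N)^{2/3}\exp(-(\frac43+o(1))\sqrt{\log\log N})$. The factor is unbounded but grows very slowly. Its main term exceeds one only when $\log\log N>4$, so we claim no saving for instances of practical size.

For policies with varying intervals we have not determined the exponent of $N$. It lies between $0.2298$ and $1/3$. A family of such policies that improved on the standard model by a fixed power of $N$ would disprove the arithmetic Kakeya conjecture.

## Appendix A. Estimation of $\mu(\mathcal D)$

We prove (8). By (5), $\mu(\mathcal D)\leqslant\prod_{\mathcal P}(1+1/p)\leqslant e^{2J}$.

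For the lower bound, there are $\binom\gamma r$ sequences of $r$ positive integers with sum at most $\gamma$. The number of them having an entry above $J$ is at most

$$r\binom{\gamma-J}r\leqslant re^{-Jr/\gamma}\binom\gamma r=o(1)\binom\gamma r,$$

since $Jr/\gamma\geqslant(1-o(1))\ell^{1/6}$.

For each remaining sequence, sum $1/(p_1\cdots p_r)$ over distinct primes with these levels. The sum is at least $(1-o(1))^r$ by (5), because excluding at most $r$ primes from a level reduces its reciprocal sum by at most $re^{-\sqrt L}$. Each product is counted at most $r!$ times in total. Since $(\gamma-r)/r^2\to1$, Stirling's formula gives

$$\mu(\mathcal D)\geqslant(1-o(1))^r\,\frac{(\gamma-r)^r}{2(r!)^2}=e^{(2+o(1))r}.$$

## References

[1] Dagpunar, J.S., "Formulation of a multi item single supplier inventory problem", *Journal of the Operational Research Society* 33 (1982) 285–286.

[2] Erdős, P., "Note on sequences of integers no one of which is divisible by any other", *Journal of the London Mathematical Society* 10 (1935) 126–128.

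[3] Ford, K., "The distribution of integers with a divisor in a given interval", *Annals of Mathematics* 168 (2008) 367–433.

[4] Gilboa, S., and Pinchasi, R., "On the union of arithmetic progressions", *SIAM Journal on Discrete Mathematics* 28 (2014) 1062–1073.

[5] Goyal, S.K., "Determination of optimum packaging frequency of items jointly replenished", *Management Science* 21 (1974) 436–443.

[6] Goyal, S.K., "A note on formulation of the multi-item single supplier inventory problem", *Journal of the Operational Research Society* 33 (1982) 287–288.

[7] Green, B., and Ruzsa, I.Z., "On the arithmetic Kakeya conjecture of Katz and Tao", *Periodica Mathematica Hungarica* 78 (2019) 135–151.

[8] Halberstam, H., and Roth, K.F., *Sequences*, Clarendon Press, Oxford, 1966.

[9] Jackson, P., Maxwell, W., and Muckstadt, J., "The joint replenishment problem with a powers-of-two restriction", *IIE Transactions* 17 (1985) 25–32.

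[10] Katz, N.H., and Tao, T., "New bounds for Kakeya problems", *Journal d'Analyse Mathématique* 87 (2002) 231–263.

[11] Littlestone, N., "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm", *Machine Learning* 2 (1988) 285–318.

[12] Porras, E., and Dekker, R., "A solution method for the joint replenishment problem with correction factor", *International Journal of Production Economics* 113 (2008) 834–851.

[13] Roundy, R., "98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems", *Management Science* 31 (1985) 1416–1430.

[14] Segev, D., "The continuous-time joint replenishment problem: ε-optimal policies via pairwise alignment", arXiv:2302.09941, 2023.

[15] Segev, D., "Near-optimal dynamic policies for joint replenishment in continuous/discrete time", arXiv:2506.18491, 2025.

[16] Tuisov, A., and Yedidsion, L., "The continuous joint replenishment problem is strongly NP-hard", arXiv:2006.05310, 2020.

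[17] Wildeman, R.E., Frenk, J.B.G., and Dekker, R., "An efficient optimal solution method for the joint replenishment problem", *European Journal of Operational Research* 99 (1997) 433–444.
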